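# The Extrapolation Horizon of Non-parametric Regression in a Truncated Sample

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, extrapolation, minimax risk, spectral factorization

## Abstract

An error law is assumed in truncated regression so that one can speak about units which are never sampled. We determine how far this assumption reaches when the regression function is only known to be continuous and the sampled share of the population is bounded away from zero. Let the errors have mean zero, a bounded density, and a zero-free characteristic function $\varphi$ whose logarithmic derivative grows at most linearly. For depths $d_n$ bounded away from zero, the population mass within $d_n$ below the threshold, relative to the sampled mass, has a uniformly consistent estimator if and only if $H_n-d_n\to\infty$, where

$$H_n=\frac1\pi\int_0^\infty\min\{\log|\varphi(u)|^{-2},\ \log n\}\,\frac{du}{u^2}.$$

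This horizon is $(2\sigma/\pi)\sqrt{\log n}$ for normal errors, $2\sigma\log\log n+O(1)$ for logistic errors, and bounded for Laplace errors. For normal errors we find the limiting minimax risk across the horizon. For normal and logistic errors, among others, we find exact minimax exponents inside the horizon. Under a moment bound on the regression function we also find the minimax risk for the population mean, including its constant.

## 1 Introduction

Suppose a population follows

$$y=g(\mathbf x)+\epsilon,\tag{1.1}$$

where $g$ is an unknown continuous function and $\epsilon$ is independent of $\mathbf x$. We observe $n$ independent pairs from the law of $(y,\mathbf x)$ given $y>0$.

Levy (1999) proposed to specify the error law in (1.1) up to a parameter while leaving $g$ free, and gave consistency results for a kernel-based estimator of $g$. His motivating examples concern people outside the sample: potential customers who do not buy, and potential workers who do not work. He also argued that a wrong error law should do limited harm. This raises two questions. How much of the unsampled population does an error law reveal? Which features of the law matter?

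We study these questions through

$$\rho(d)=\frac{\Pr(-d<y\le0)}{\Pr(y>0)}.\tag{1.2}$$

If $y$ is willingness to pay minus price, $\rho(d)$ is the proportional gain in customers from a price cut of size $d$. Under conditions **A1–A2** below, we show that uniformly consistent estimation of $\rho(d)$ ends at the depth $H_n$. Far beyond that depth, no estimator improves asymptotically on the worst-case risk of a guess made without data. For normal errors the boundary is sharp: the distribution of $g(\mathbf x)$ can be recovered above $-H_n$ and cannot be recovered below it. Under further conditions we obtain the minimax rates inside the horizon and the asymptotic minimax risk for $\mathbb Eg(\mathbf x)$.

Our estimator of $\rho$ uses the error law only through an upper bound on $|\varphi|$. Our lower bounds allow the error law to be known exactly. For this problem, therefore, the useful content of a parametric error law is its smoothness.

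Work on non-parametric truncated regression, including Lewbel and Linton (2002), Park et al. (2008) and Chen (2010), estimates a smooth $g$ where data are available. Daskalakis et al. (2019) and Kouridakis et al. (2026) give finite sample guarantees for linear $g$, and Daskalakis et al. (2021) extrapolate smooth log-densities on a bounded domain. With $g$ unrestricted, or with regressors omitted, $y$ is an arbitrary location mixture. Truncated normal mixtures are extrapolated in studies of publication bias (Bartoš and Schimmack, 2022). To our knowledge, neither the horizon nor the minimax rates for this problem were known. The closest statistical analogue is the prediction of unseen species (Good and Toulmin, 1956), whose horizon was found by Orlitsky et al. (2016).

Several of our tools are classical. Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce the estimation of linear functionals to a two-point extremal problem. We solve ours with the spectral factorization of prediction theory (Krein, 1945; Wiener, 1949). Divergence of $H_n$ is the logarithmic integral condition of Paley and Wiener (1934). For deterministic extrapolation of analytic functions see Batenkov et al. (2019) and Trefethen (2020). Legendre transforms of Poisson integrals, which appear in theorem 4, were used for Denjoy–Carleman classes by Matsaev and Sodin (2002).

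Section 2 constructs the estimator. Section 3 locates the horizon, section 4 gives rates, and section 5 concludes. Two lemmas are proved in the appendix.

## 2 A Linear Estimator

Fix $p\in(0,1)$. Our conditions are:

**A1:** $\mathbf x\in\mathbb R^k$ has a continuous density $h$ and is independent of $\epsilon$. The function $g$ is continuous, and $p_g=\Pr(y>0)\ge p$.

**A2:** $\epsilon$ has mean zero and a bounded density $f$. Its characteristic function $\varphi$ has no zeros, and $|\varphi'(u)/\varphi(u)|\le C(1+|u|)$.

Differentiating the Lévy–Khinchine formula shows that every infinitely divisible law with mean zero and a bounded density satisfies **A2**. This includes all the laws in table 1.

Treating $f$, $h$ and $p$ as known, define

$$R_n(d)=\inf_{\hat\rho}\ \sup_g\ \mathbb E|\hat\rho-\rho(d)|.$$

The supremum is over all $g$ satisfying **A1**, and the estimator may use both regressors and responses. Since $0\le\rho(d)\le(1-p)/p$, the best constant guess has risk at most

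$$\bar R=\frac{1-p}{2p}.$$

Put $\psi=-\log|\varphi|$, so that

$$H_n=\frac2\pi\int_0^\infty\min\{\psi(u),\tfrac12\log n\}\,\frac{du}{u^2}.\tag{2.1}$$

The integral converges at zero. Indeed $\psi\le C(1-|\varphi|^2)$ on $[0,1]$, and $\int_0^\infty(1-|\varphi|^2)u^{-2}du=\frac\pi2\mathbb E|\epsilon-\epsilon'|$ for an independent copy $\epsilon'$.

By **A2**, $\psi(u)\le Cu^2$ for $u\ge1$. Also, (2.1) is a nondecreasing concave function of $\log n$ which vanishes at zero. Hence

$$H_n\le C\sqrt{\log n},\qquad H_{n'}-H_n\to0\quad\text{whenever }n\le n'\le n(\log n)^C.\tag{2.2}$$

**Table 1: Horizons for Centered Errors with Scale $\sigma$**

| Error law | $\psi(u)$ as $u\to\infty$ | $H_n$ |
|---|---|---|
| Normal | $\sigma^2u^2/2$ | $(2\sigma/\pi)\sqrt{\log n}$ |
| Logistic | $\pi\sigma u+O(\log u)$ | $2\sigma\log\log n+O(1)$ |
| Extreme value | $\pi\sigma u/2+O(\log u)$ | $\sigma\log\log n+O(1)$ |
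| Student, $\nu>1$ | $\sqrt\nu\,\sigma u+O(\log u)$ | $(2\sqrt\nu\,\sigma/\pi)\log\log n+O(1)$ |
| Laplace | $2\log u+O(1)$ | bounded |

We write $\hat F(u)=\int e^{iut}F(t)\,dt$ for the transform of a function or measure, and $\check F$ for its reflection. The $L^2$ Sobolev space of order $m$ is $W^m$. The norm

$$\|F\|_{(m)}=\|(1+|t|)^mF\|_2$$

is equivalent to $\|\hat F\|_{W^m}$, and it dominates a multiple of $\|(1+|t|)^{m-1}F\|_1$. The Hilbert transform is $\mathcal HF(\xi)=\pi^{-1}\,\mathrm{p.v.}\!\int F(u)(\xi-u)^{-1}du$. Constants never depend on $n$ or $g$.

The estimator is built from a factorization of $|\varphi|^2+1/n$. Let

$$a_n(u)=\tfrac12\log(1+n|\varphi(u)|^2),\qquad \alpha_n(t)=1(t>0)\,\frac2\pi\int_0^\infty a_n(u)\cos(ut)\,du.$$

Since $\varphi\in L^2$ and $\varphi'$ is bounded, $a_n\in L^1\cap W^1$. Thus $\hat\alpha_n=a_n+i\mathcal Ha_n\in W^1$, and $\alpha_n$ is integrable. Define the convolution exponentials

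$$\kappa_n=n^{-1/2}\sum_{j\ge0}\frac{\alpha_n^{*j}}{j!},\qquad \lambda_n=n^{1/2}\sum_{j\ge0}\frac{(-\alpha_n)^{*j}}{j!}.$$

These are finite real signed measures on $[0,\infty)$, and

$$\kappa_n*\lambda_n=\delta_0,\qquad |\hat\kappa_n|^2=|\varphi|^2+1/n.\tag{2.3}$$

Let $U$ be a locally bounded function which vanishes on some left half-line. We estimate $J(U)=\mathbb EU(y)/p_g$, where the expectation is over the whole population. In particular, $J(1_{(-d,\infty)})=1+\rho(d)$.

**Algorithm for the Extrapolation Estimator**

- *Step 1:* Choose a cutoff $0\le\chi\le1$, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$.
- *Step 2:* Form $e=\chi\cdot(U*\kappa_n)$.
- *Step 3:* Form the weight $w=U-e*\lambda_n$.
- *Step 4:* Report $J_n(U)=n^{-1}\sum_iw(y_i)$.

**Lemma 1** *Given* **A1–A2**,

$$\mathbb E|J_n(U)-J(U)|\le C\left\{\Big(\frac{\mathbb EU(y)^2}{n}\Big)^{1/2}+\|e\|_2+\int|\hat e|\,\frac{|\varphi|}{|\hat\kappa_n|}\right\}.$$

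*The last two terms are at most $C\|e\|_{W^1}$.*

*proof:* By (2.3), $w=(U*\kappa_n-e)*\lambda_n$, which vanishes on $(-\infty,0]$. Truncation therefore removes nothing from $\mathbb Ew(y)$, and the bias is $-\mathbb E(e*\lambda_n)(y)/p_g$. The characteristic function of $y$ has modulus at most $|\varphi|$, so Parseval's identity bounds the bias by the integral term.

The density of $y$ is at most $\sup f$, and $\|e*\lambda_n\|_2\le\sqrt n\|e\|_2$. This bounds the standard deviation by the first two terms. Finally, $|\varphi|\le|\hat\kappa_n|$ and $\int|\hat e|\le C\|e\|_{W^1}$. □

The estimator is accurate when convolution with $\kappa_n$ moves $U$ to the right of the threshold. The next lemma shows that $\kappa_n$ acts as a shift by $H_n$, followed by a distortion which converges as $n$ grows. Its higher-order form, needed only for theorem 5, uses:

**A3:** $\epsilon$ has moments of all orders, and every derivative of $\log\varphi$ of order at least one is $O(1+|u|)$.

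Infinitely divisible laws with all moments satisfy **A3**.

**Lemma 2** *Assume* **A2** *and let $m=1$, or assume* **A2–A3** *and let $m\ge1$ be any integer. There is a continuous odd real function $\beta$ such that, for every $v\in C_c^\infty$:*

- *(a) $(v*\kappa_n)(\cdot+H_n)$ converges in $\|\cdot\|_{(m)}$ to the function with transform $\hat v|\varphi|e^{i\beta}$. Its primitive from $-\infty$ converges in $W^1(-\infty,1)$ to the primitive of the limit.*
- *(b) $(v*\check f*\lambda_n)(\cdot-H_n)$ converges in $\|\cdot\|_{(m)}$ to the function with transform $\hat v\bar\varphi e^{-i\beta}/|\varphi|$.*
- *(c) $\|v*\lambda_n\|_{(m)}\le C\sqrt n\,(1+H_n)^m$.*

*For normal errors, $\beta=0$.*

See the appendix for the proof.

## 3 Consistency

Our first theorem says exactly when uniform consistency is possible.

**Theorem 1** *Given* **A1–A2**, *let $d_n\ge d_0>0$.*

- *(i) $R_n(d_n)\to0$ if and only if $H_n-d_n\to\infty$.*
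- *(ii) If $d_n-H_n\to\infty$, then $R_n(d_n)\to\bar R$.*

In particular, when $H_n$ is bounded, uniformly consistent extrapolation fails at every fixed positive depth.

We need two lemmas for the lower bounds. If $G$ is the law of $g(\mathbf x)$, then $y$ has density $f*G$. For a real integrable perturbation $\Gamma=\Gamma^+-\Gamma^-$ of $G$, let

$$N_m(\Gamma)=\|(f*\Gamma)1_{(0,\infty)}\|_{(m)}.$$

This measures the trace which $\Gamma$ leaves in the sample. It does not increase when $\Gamma$ is shifted left, or convolved with a probability law on $(-\infty,0]$.

For bounded continuous $A$, let $\tau_A=\mathbb EA(g(\mathbf x))/p_g$. The choice $A(t)=\Pr(-d<t+\epsilon\le0)$ gives $\tau_A=\rho(d)$ and $\int A\Gamma=\int_{-d}^0f*\Gamma$.

**Lemma 3** *Assume* **A1–A2**.

- *(a) Let the target $\tau$ be $\tau_A$, or let it be $\mathbb Eg(\mathbf x)$ under the added constraint $\mathbb E|g(\mathbf x)|^q\le M$ with $q\ge2$. Let the laws $G_0,G_1$ satisfy the constraints strictly. Let $D$ be the total variation distance between the corresponding laws of $n$ truncated responses. Then the minimax risk is at least $\frac12|\tau(G_1)-\tau(G_0)|(1-D)$.*
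- *(b) Let $B$ be a finite measure which dominates a positive multiple of $(1+|t|)^{-2m}dt$. If $G_1$ and $G_0$ are proportional to $B+\Gamma^+$ and $B+\Gamma^-$, then $D\le C_B\sqrt nN_m(\Gamma)$.*
- *(c) Let $p<p'<1$, $\|\Gamma\|_1\le1$, $|A|\le1$ and $A(-\infty)=0$. With $C=C(f,p,p')$, the minimax risk for $\tau_A$ is at least*

$$\frac{(1-p')\,|\int A\Gamma|}{2(p'+\|\Gamma^-\|_1)}\big(1-C\sqrt nN_1(\Gamma)\big)-CN_1(\Gamma).\tag{3.1}$$

This is also proved in the appendix. The perturbations come from the same factorization as the estimator. Taking transforms and using (2.3) gives

$$f*\check f*\lambda_n=\check\kappa_n-\lambda_n/n.\tag{3.2}$$

The first term on the right lives on the unobserved half-line, and the second is small. This allows a unit of mass to be hidden at depth $H_n$.

**Lemma 4** *Let $m$ be as in lemma 2, and let $v\in C_c^\infty$ be a probability density on $(-\infty,0]$. Put $n'=\lceil n(\log n)^{m+1}\rceil$ and $\Gamma_n=v*\check f*\lambda_{n'}$. Then $\sqrt nN_m(\Gamma_n)\to0$. Moreover $\Gamma_n(\cdot-H_n)\to\Gamma_\infty$ in $\|\cdot\|_{(m)}$, where $\hat\Gamma_\infty=\hat v\bar\varphi e^{-i\beta}/|\varphi|$ and $\int\Gamma_\infty=1$.*

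*proof:* By (3.2), $f*\Gamma_n=-v*\lambda_{n'}/n'$ on $(0,\infty)$. Lemma 2(c) and (2.2) give

$$\sqrt nN_m(\Gamma_n)\le C(n/n')^{1/2}(\log n)^{m/2}\to0.$$

The convergence follows from lemma 2(b), since $H_{n'}-H_n\to0$. □

*proof of theorem 1:*

*Sufficiency in (i).* Let $V$ be the distribution function of a smooth density on $[0,\delta]$. Take $U=V(\cdot+d_n)$ and a smooth cutoff $\chi$. Then $|J(U)-1-\rho(d_n)|\le\delta\sup f/p$, and

$$\|e\|_{W^1}\le C\,\|(V*\kappa_n)(\cdot+H_n)\|_{W^1(-\infty,\ d_n-H_n+1)}.$$

The right side tends to zero by lemma 2(a). Apply lemma 1 and then let $\delta\downarrow0$.

*Necessity in (i).* Suppose $H_n-d_n\le T$ along a subsequence. If $H_n$ has a finite limit $H_\infty$, take $T=H_\infty-d_0$. Apply lemma 4 with $m=1$ and $v$ supported in $[-d_0/2,0]$. Let $\Delta=f*\Gamma_\infty$, so that $\hat\Delta=\hat v|\varphi|e^{-i\beta}$. We claim that $\Delta$ does not vanish almost everywhere on $(T,\infty)$.

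First suppose $H_n\to\infty$. Then $\int\psi/(1+u^2)=\infty$. By the theorem of Paley and Wiener (1934), a nonzero $F\in L^2$ which vanishes on a half-line satisfies $\int|\log|\hat F||/(1+u^2)<\infty$. Since $|\hat\Delta|\le|\varphi|$ and $\hat\Delta(0)=1$, the claim follows.

Next suppose $H_\infty<\infty$, so that $\psi/u^2$ is integrable. The functions $v*\check\kappa_n$ are supported on $(-\infty,0]$. By lemma 2(a) and reflection, they converge in $L^1$ to $\Delta(\cdot+H_\infty)$. For $\eta>0$, $\log\hat\kappa_n(i\eta)$ is the Poisson integral of $\log|\hat\kappa_n|\ge-\psi$. Thus

$$\int e^{\eta y}(v*\check\kappa_n)(y)\,dy\ \ge\ \exp\left\{-\frac{\eta d_0}2-\frac\eta\pi\int\frac{\psi(u)}{\eta^2+u^2}\,du\right\}.$$

The right side does not depend on $n$, and it is $\exp\{-\eta d_0/2-o(\eta)\}$ as $\eta\to\infty$. If the claim failed, the limit of the left side would be at most $e^{-\eta d_0}\|\Delta\|_1$, a contradiction.

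We may therefore choose $t_1>T$ with $\int_{t_1}^\infty\Delta\ne0$. Shift $\Gamma_n$ left by $s_n=d_n-H_n+t_1>0$ and call the result $\Gamma$. Then

$$\int_{-d_n}^0f*\Gamma=\int_{t_1-H_n}^\infty f*\Gamma_n-\int_{s_n}^\infty f*\Gamma_n\ \longrightarrow\ \int_{t_1}^\infty\Delta,$$

because the subtracted term is at most $N_1(\Gamma_n)$ in absolute value. The norms $\|\Gamma\|_1$ are bounded. After dividing $\Gamma$ by a constant, (3.1) bounds the risk away from zero along the subsequence.

*Part (ii).* Let $I_\delta$ be the uniform density on $[-\delta,0]$. Since $\int\Gamma_\infty=1$,

$$\|\Gamma_\infty*I_\delta-I_\delta\|_1\le2\int|\Gamma_\infty(t)|\min(1,|t|/\delta)\,dt\ \longrightarrow\ 0\quad\text{as }\delta\to\infty.\tag{3.3}$$

Given $\gamma>0$, fix $\delta$ so that this is less than $\gamma$, and put $\Gamma=\Gamma_n*I_\delta$. For large $n$ we have $\|\Gamma\|_1\le1+\gamma$ and $\|\Gamma^-\|_1\le\gamma$.

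The total integral of $f*\Gamma$ tends to one. Its integral over $(0,\infty)$ tends to zero by lemma 4. Its integral over $(-\infty,-d_n)$ also tends to zero, because $(f*\Gamma)(\cdot-H_n)$ converges in $L^1$ and $d_n-H_n\to\infty$. Applying (3.1) to $\Gamma/(1+\gamma)$ gives

$$\liminf R_n(d_n)\ge\frac{1-p'}{2(p'+\gamma)(1+\gamma)}.$$

Let $\gamma\downarrow0$ and $p'\downarrow p$. □

For normal errors the transition can be described completely.

**Theorem 2** *Given* **A1**, *let $\epsilon\sim N(0,\sigma^2)$, so that $H_n=(2\sigma/\pi)\sqrt{\log n}$.*

- *(i) Let $A$ be continuous with compact support. Then $\mathbb EA(g(\mathbf x)+H_n)/p_g$ has a uniformly consistent estimator if and only if $A$ vanishes on $(-\infty,0]$.*
- *(ii) For every real $z$, $R_n(H_n+\sigma z)\to\bar R\,\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

*proof:* Rescale so that $\sigma=1$.

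*Lower bounds.* Since $\beta=0$, lemma 4 has $\Gamma_\infty=v$. Hence $\|\Gamma_n\|_1\to1$ and $\|\Gamma_n^-\|_1\to0$. If $A(t_0)\neq0$ for some $t_0<0$, concentrate $v$ near $t_0$ and apply (3.1). This proves necessity in (i).

For (ii), take $v$ supported in $[-\delta,0]$. Then

$$\int_{-H_n-z}^0f*\Gamma_n\ \longrightarrow\ \int_{-z}^\infty f*v\ \ge\ \Phi(z-\delta).$$

Apply (3.1) to $\Gamma_n/\|\Gamma_n\|_1$, and let $\delta\downarrow0$ and $p'\downarrow p$.

*Upper bounds.* Fix $\delta\in(0,1)$, and let $V$ be the distribution function of a smooth density on $[\delta,2\delta]$. Let $A$ be either a function in $C_c^\infty(\delta,\infty)$ or the function $\Phi(\cdot+z)V$. In both cases $A-A(\infty)f*V\in W^1$.

Because $\varphi$ has no zeros, $f*C_c^\infty$ is dense in $W^1$. Given $\gamma>0$, we can thus choose $U\in A(\infty)V+C_c^\infty$ with $\|f*U-A\|_{W^1}\le\gamma$. Then $\sup|f*U-A|\le\gamma$, so

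$$\big|J(U(\cdot+H_n))-\mathbb EA(g(\mathbf x)+H_n)/p_g\big|\le\gamma/p.$$

Apply the algorithm to $U(\cdot+H_n)$ with a smooth $\chi$ which vanishes on $[\delta,\infty)$. By lemma 2(a), $e$ converges in $W^1$ to $\chi\cdot(f*U)=\chi\cdot(f*U-A)$. Its norm is at most $C_\delta\gamma$. Since $\gamma$ is arbitrary, lemma 1 gives a uniformly consistent estimator for this $A$. Uniform approximation completes the proof of (i).

For (ii), note that $1+\rho(H_n+z)=\mathbb E\Phi(g(\mathbf x)+H_n+z)/p_g$. We have just estimated the part corresponding to $\Phi(\cdot+z)V$. The remainder lies between zero and

$$\Phi(z+2\delta)\,\frac{\Pr(g(\mathbf x)\le2\delta-H_n)}{p_g}\ \le\ \frac{\Phi(z+2\delta)}{\Phi(H_n-2\delta)}\cdot\frac{1-p}{p}.$$

Estimate it by half of this bound, and let $\delta\downarrow0$. □

A fixed share of the population at depth $d$ keeps contributing observations until $d$ is about $\sigma\sqrt{2\log n}$. The horizon is only $\sqrt2/\pi\approx0.45$ of that depth. A group just beyond the horizon contributes $n^{1-2/\pi^2+o(1)}$ observations, roughly $n^{0.8}$, yet in the worst case its presence cannot be detected.

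## 4 Rates of Convergence

Let $K_n(t)=\kappa_n([0,t])$ and

$$\Pi_n(d)=\Big(\int_0^dK_n(t)^2\,dt\Big)^{1/2}.$$

This is Wiener's error in predicting the integral, over the next $d$ units of time, of a stationary process with spectrum $|\varphi|^2+1/n$. It also determines our minimax risk, under one more condition.

**A4:** $|\varphi(u)|\le Ce^{-c|u|}$ for some $c>0$.

**Theorem 3** *Given* **A1**, **A2** *and* **A4**, *there is a constant $C$ such that, for all $n\ge3$ and $0<d\le\log n$,*

$$(\log n)^{-C}\le\frac{R_n(d)+n^{-1/2}}{\Pi_n(d)+n^{-1/2}}\le(\log n)^C.$$

*proof:* Let $\ell$ denote a fixed power of $\log n$, which may change from line to line. Put $b_n=\min(1,\sqrt n|\varphi|)$. By **A4**, $\|(1+|u|)b_n\|_2\le\ell$. Also

$$|\varphi|/|\hat\kappa_n|\le b_n,\qquad a_n\le Cb_n^2\log n,\qquad |a_n'|\le C(1+|u|)b_n^2.$$

Since $\mathcal H$ is an isometry of $W^1$, it follows that $\|\hat\alpha_n\|_{W^1}\le\ell$.

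For the upper bound take $U=1_{(-d,\infty)}$ and $\chi=1_{(-\infty,0]}$. Then $\|e\|_2=\Pi_n(d)$. Lemma 1 and the Cauchy–Schwarz inequality give $R_n(d)\le Cn^{-1/2}+\ell\,\Pi_n(d)$.

For the lower bound take $\Gamma=\check f*\lambda_n$. We have $|\hat\Gamma|\le b_n$ and $\hat\Gamma'=\hat\Gamma\,(\bar\varphi'/\bar\varphi-\hat\alpha_n')$. Hence $\|\Gamma\|_1\le C\|\hat\Gamma\|_{W^1}\le\ell$.

By (3.2), the restriction of $f*\Gamma$ to $(0,\infty)$ has transform $n^{-1/2}(1-e^{-\hat\alpha_n})$. Since $\operatorname{Re}\hat\alpha_n\ge0$, this gives $N_1(\Gamma)\le\ell n^{-1/2}$. The same identity gives $\int_{-t}^0f*\Gamma=K_n(t)-n^{-1/2}$.

For $0\le t\le d$, shift $\Gamma$ left by $d-t$. The shifted function satisfies

$$\int_{-d}^0f*\Gamma=K_n(t)+O(\ell n^{-1/2}).$$

Divide it by a power of $\log n$ large enough that $\|\Gamma\|_1\le1$ and $C\sqrt nN_1(\Gamma)\le\frac12$ in (3.1). We obtain $|K_n(t)|\le\ell\,(R_n(d)+n^{-1/2})$. Square and integrate over $t\le d$. □

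**Theorem 4** *Assume* **A1–A2**.

- *(i) Suppose $\psi(u)/u\to c\in(0,\infty)$ as $u\to\infty$, as for logistic, extreme value and Student errors. For fixed $d>0$,*
$$R_n(d)=n^{-\frac1\pi\arcsin(e^{-\pi d/(2c)})+o(1)}.$$
- *(ii) Suppose $\epsilon\sim N(0,\sigma^2)$. For $0<s<2/\pi$, let $z>0$ solve $s=\frac2\pi\{1-z\arctan(1/z)\}$. Then*
$$R_n(s\sigma\sqrt{\log n})=n^{-\frac1\pi\arctan z+\frac{sz}2+o(1)}.$$
- *(iii) Suppose $\epsilon\sim N(0,\sigma^2)$. For fixed $d>0$,*
$$R_n(d)=n^{-1/2}\exp\Big\{(1+o(1))\sqrt{\tfrac{8d}{3\pi\sigma}}\,(\log n)^{3/4}\Big\}.$$

The exponent in (i) is half the harmonic measure of a half-line in a strip, as the theory of analytic continuation would suggest.

*proof:* Take $\sigma=1$ in (ii) and (iii). Let $\psi_0(u)$ be $c|u|$ in (i) and $u^2/2$ otherwise. Put $L=\frac12\log n$, and define $b>0$ by $\psi_0(b)=L$. Then $-\log|\hat\kappa_n|$ differs uniformly from $\min(\psi_0,L)$ by at most some $E_n$, where $E_n=o(L)$ in (i) and $E_n\le1$ otherwise. Let

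$$\Omega_n(\eta)=\frac1\pi\int\frac{\eta\min(\psi_0(u),L)}{\eta^2+u^2}\,du=\frac2\pi\int_0^b\psi_0'(u)\arctan(\eta/u)\,du.$$

The function $K_n(t)e^{-\eta t}$ on $t\geq0$ has transform $\hat\kappa_n(u+i\eta)/(\eta-iu)$. On each horizontal line, the Poisson integral of an even function which is nondecreasing in $|u|$ is smallest at $u=0$. Plancherel's identity and evaluation at $u=0$ therefore give

$$\|K_ne^{-\eta t}\|_2\le\frac{e^{-\Omega_n(\eta)+E_n}}{\sqrt{2\eta}},\qquad \int_0^\infty K_n(t)e^{-\eta t}dt\ge\frac{e^{-\Omega_n(\eta)-E_n}}{\eta}.\tag{4.1}$$

Direct integration shows that $\{\Omega_n(r_nz)-c_n\}/S_n\to\Lambda(z)$ for each $z>0$, with the following choices.

| Case | $r_n$ | $S_n$ | $c_n$ | $\Lambda(z)$ |
|---|---|---|---|---|
| (i) | $b$ | $L$ | $0$ | $\frac2\pi\arctan z+\frac z\pi\log(1+z^{-2})$ |
| (ii) | $b$ | $b^2$ | $0$ | $\frac1\pi\{\arctan z+z-z^2\arctan(1/z)\}$ |
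| (iii) | $b^{3/2}$ | $b^{3/2}$ | $L$ | $-2/(3\pi z)$ |

Each $\Lambda$ is increasing and strictly concave. In each case $E_n$, $\log r_n$ and $\log\log n$ are $o(S_n)$. Put $\tilde K(t)=e^{c_n}K_n(S_nt/r_n)$. Then (4.1) becomes

$$\|\tilde Ke^{-S_nzt}\|_2\le e^{-S_n(\Lambda(z)+o(1))},\qquad \int_0^\infty\tilde Ke^{-S_nzt}dt\ge e^{-S_n(\Lambda(z)+o(1))}.\tag{4.2}$$

Fix $0<z_0<z<z_1$ and set $t_i=\Lambda'(z_i)$, so that $0<t_1<t_0$. The first inequality at $z_0$ gives

$$\|\tilde K\|_{L^2(0,t_0)}\le\exp\{S_n(z_0t_0-\Lambda(z_0)+o(1))\}.$$

For the reverse bound, split the integral in (4.2) at $t_1$ and $t_0$. By Cauchy–Schwarz and the first inequality at $z_i$, the pieces over $t>t_0$ and $t<t_1$ are bounded in absolute value by

$$\exp\{-S_n(\Lambda(z_i)+(z-z_i)\Lambda'(z_i)+o(1))\},$$

with $i=0$ and $i=1$ respectively. Strict concavity makes both negligible relative to the whole integral. Applying Cauchy–Schwarz to the middle piece yields

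$$\|\tilde K\|_{L^2(0,t_0)}\ge\exp\{S_n(zt_1-\Lambda(z)+o(1))\}.$$

Let $z_1\downarrow z_0$. We conclude that, for every $z>0$,

$$\log\Pi_n\big(S_n\Lambda'(z)/r_n\big)=-c_n-S_n\{\Lambda(z)-z\Lambda'(z)+o(1)\}.$$

It remains to evaluate this expression.

- In (i), $d=\frac c\pi\log(1+z^{-2})$ and $\Lambda-z\Lambda'=\frac2\pi\arctan z=\frac2\pi\arcsin e^{-\pi d/(2c)}$.
- In (ii), $\Lambda'(z)=s$ and $\Lambda-z\Lambda'=\frac1\pi\arctan z-sz/2$.
- In (iii), $d=2/(3\pi z^2)$ and $\Lambda-z\Lambda'=-\sqrt{8d/(3\pi)}$.

In all three cases **A4** holds and $\sqrt n\,\Pi_n$ exceeds every power of $\log n$. Theorem 3 transfers the result to $R_n$. □

The mean of the whole population, $\mathbb Ey=\mathbb Eg(\mathbf x)$, involves units at every depth, so some bound on $g$ is needed. Under a moment bound, the horizon determines the risk.

**Theorem 5** *Given* **A1–A3**, *suppose $H_n\to\infty$ and $p<\Pr(\epsilon>0)$. Fix $q\ge2$ and $M>0$, and restrict $g$ by $\mathbb E|g(\mathbf x)|^q\le M$. Then*

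$$\inf_{\hat\mu}\ \sup_g\ \mathbb E|\hat\mu-\mathbb Eg(\mathbf x)|=(1+o(1))\,\frac{M}{2H_n^{\,q-1}}.$$

For $q=2$ the risk is asymptotic to $\pi M/(4\sigma\sqrt{\log n})$ with normal errors, and to $M/(4\sigma\log\log n)$ with logistic errors.

*proof:* Fix $\gamma\in(0,\frac12)$.

*Upper bound.* Put $d=(1-\gamma)H_n$. Let $v$ be a smooth density on $[0,1]$ with mean $\bar v$, and define

$$U_0=v*1_{(-d,\infty)},\qquad U_1=v*\big[(t+\bar v)1_{(-d,\infty)}(t)\big].$$

For $d\ge1$,

$$1(y>1-d)\le U_0(y)\le1,\qquad 0\le U_1(y)-y\le(|y|+1)\,1(y<1-d).$$

Use a fixed smooth cutoff. For either function, $e$ is supported in $[-d,1]$, and $|e|+|e'|$ is at most

$$C(d+2)\int_{-\infty}^{d+1}\big(|v*\kappa_n|+|v'*\kappa_n|\big).$$

By lemma 2(a) with arbitrary $m$, this is smaller than every power of $1/H_n$. Also $\mathbb EU_j(y)^2$ is bounded. Lemma 1 and (2.2) show that $J(U_0)$ and $J(U_1)$ are estimated with mean absolute error $o(H_n^{-q})$.

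Since $J(U_0)\ge1$ and $J(U_1)$ is bounded, the ratio $J_n(U_1)/\max\{1,J_n(U_0)\}$ estimates $\mathbb EU_1/\mathbb EU_0$ to the same order. Markov's inequality gives $1-\mathbb EU_0=O(d^{-q})$. Hence

$$\mathbb EU_1/\mathbb EU_0-\mathbb Ey=\mathbb E\{U_1(y)-y\}+O(d^{-q}).$$

On the event $\{y<1-d,\ |\epsilon|\le\sqrt d\}$ we have $|g|\ge(1-o(1))d$ and $|y|+1\le(1+o(1))|g|$. The event $|\epsilon|>\sqrt d$ contributes less than every power of $1/d$, by independence and **A3**. Therefore

$$0\le\mathbb E\{U_1(y)-y\}\le(M+o(1))\,d^{1-q}.$$

Subtracting $Md^{1-q}/2$ from the ratio gives an estimator with risk at most $(M/2+o(1))d^{1-q}$.

*Lower bound.* Take an integer $m>q+1$. Let $B$ be a mixture of $\delta_0$ and the density proportional to $(1+|t|)^{-2m}$. Give the second component so little weight that $\int|t|^qdB<\gamma M$ and $\int_0^\infty f*B>p$.

Take $\Gamma_n$ from lemma 4. By (3.3), choose $\delta$ with $\|\Gamma_\infty*I_\delta\|_1<1+\gamma$. Put

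$$\Gamma=(1-2\gamma)MH_n^{-q}\;\Gamma_n*I_\delta.$$

The weighted convergence in lemma 4 gives, for large $n$,

$$\|\Gamma\|_1=O(H_n^{-q}),\qquad \int|t|^q|\Gamma|<(1-\gamma)M,\qquad \int t\,\Gamma=-(1-2\gamma+o(1))MH_n^{1-q}.$$

It also gives $\int|t||\Gamma|=O(H_n^{1-q})$. The laws proportional to $B+\Gamma^\pm$ thus satisfy both constraints strictly, and their means differ by $(1-2\gamma+o(1))MH_n^{1-q}$. By lemmas 3(b) and 4, $D\to0$. Apply lemma 3(a), and let $\gamma\downarrow0$ in both bounds. □

## 5 Conclusion and Extensions

For errors satisfying **A2** and an otherwise unrestricted continuous regression function, the integral (2.1) gives the depth to which a truncated sample can be extrapolated. One factorization supplies both the estimator and the populations which cannot be told apart.

The results for $\rho$ extend to an unknown or misspecified error law. Lemma 1 uses only three facts about $y$: its density is at most $\sup f$, its characteristic function has modulus at most $|\varphi|$, and $\Pr(y>0)\ge p$. Theorems 1, 3 and 4 therefore hold unchanged over any larger model with these properties. Examples are normal or logistic errors whose scale is unknown, and may depend arbitrarily on $\mathbf x$, but is at least $\sigma$. No estimate of the scale is needed. In this sense Levy's expectation of robustness is correct: exact knowledge of the error law improves neither the horizon nor the exponents.

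Our bounds are uniform over $g$, so they do not conflict with consistency at a fixed $g$. The least favorable regression functions vary rapidly, and act like unobserved heterogeneity. A known modulus of continuity would allow the regressors to help. We have not determined how the horizon depends on such a modulus, and our lower bounds do not cover characteristic functions with zeros.

## Appendix

### A.1 Proof of Lemma 2

*The modulus.* Put $\pi_n=n|\varphi|^2/(1+n|\varphi|^2)$. Then

$$a_n'=-\pi_n\psi',\qquad \pi_n'=-2\pi_n(1-\pi_n)\psi',$$

and $\pi_n\to1$ pointwise. For $1\le j\le m$, it follows that $a_n^{(j)}\to-\psi^{(j)}$ pointwise, and that $|a_n^{(j)}(u)|\le C(1+|u|)^j$ uniformly in $n$.

Let $\omega_n=a_n(0)-a_n$. Then $0\le\omega_n\le\psi$, $\omega_n\to\psi$ pointwise, and $|\omega_n-\min(\psi,\frac12\log n)|\le1$. Dominated convergence, with majorant $\min(\psi,1)/u^2$, gives

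$$\vartheta_n:=\frac2\pi\int_0^\infty\frac{\omega_n(u)}{u^2}\,du-H_n\ \longrightarrow\ 0.$$

*The phase.* Define the continuous odd function $\beta_n(\xi)=\mathcal Ha_n(\xi)-H_n\xi$. For $T\ge1$, let $\zeta$ be the dilate by $T$ of a fixed smooth even cutoff, so that $\zeta=1$ on $[-2T,2T]$ and $\zeta=0$ outside $[-3T,3T]$.

Split $a_n'=\zeta a_n'+(1-\zeta)a_n'$. Use the oddness of $a_n'$ and the identity

$$\frac u{\xi^2-u^2}=-\frac1u-\frac{\xi^2}{u(u^2-\xi^2)},$$

and integrate the $1/u$ term by parts. For almost every $|\xi|\le T$ this gives

$$\beta_n'(\xi)=\mathcal H[\zeta a_n'](\xi)-\frac2\pi\int_{2T}^\infty\frac{(1-\zeta)a_n'\,\xi^2}{u(u^2-\xi^2)}\,du+\frac2\pi\int_0^\infty\omega_n\Big(\frac\zeta u\Big)'du+\vartheta_n.\tag{A.1}$$

We treat the first three terms in turn.

- The first converges in $W^{m-1}(\mathbb R)$, because $\zeta a_n'$ does and $\mathcal H$ is an isometry.
- In the second, $|a_n'|\le Cu$. The kernel $\xi^2/\{u(u^2-\xi^2)\}$ and its $\xi$-derivatives are $O(T^2u^{-3})$. This term therefore converges uniformly on $[-T,T]$, together with its derivatives.
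- The third converges by domination, and is at most $C\int_0^{3T}\psi/u^2\le CT$ in absolute value.

Since $\beta_n(0)=0$, the functions $\beta_n$ converge in $W^m(-T,T)$, for every $T$, to a continuous odd function $\beta$. Their norms are bounded by a polynomial in $T$, uniformly in $n$.

*The three assertions.* The functions in (a) and (b), and the function $n^{-1/2}(v*\lambda_n)(\cdot-H_n)$, have transforms equal to $\hat v$ times

$$|\hat\kappa_n|e^{i\beta_n},\qquad \frac{\bar\varphi}{|\hat\kappa_n|}e^{-i\beta_n},\qquad e^{-a_n-i\beta_n},$$

respectively. Each multiplier has modulus at most $\sqrt2$. Its logarithmic derivative is a linear combination of $a_n'$, $\beta_n'$ and $\bar\varphi'/\bar\varphi$. By the chain rule and the Sobolev embedding, its $W^m(-T,T)$ norm is bounded by a polynomial in $T$, uniformly in $n$.

The first two multipliers converge in $W^m(-T,T)$, because their logarithms do and this space is a Banach algebra. Since $\hat v$ is a Schwartz function, the first two transforms converge in $W^m(\mathbb R)$ and the third is bounded there. This proves (b) and the first part of (a). Undoing the shift by $H_n$ proves (c).

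The statement about primitives follows from Hardy's inequality,

$$\Big\|\int_{-\infty}^tF\Big\|_{L^2(-\infty,1)}\le2\,\|(1-t)F\|_{L^2(-\infty,1)}.$$

*Normal errors.* Here $a_n'\to-\sigma^2u$ and $\omega_n\to\sigma^2u^2/2$. The limit of (A.1) is $2\sigma^2/\pi$ times

$$\mathrm{p.v.}\!\int_0^\infty\frac{\zeta u^2}{u^2-\xi^2}\,du+\int_0^\infty\frac{(1-\zeta)\xi^2}{u^2-\xi^2}\,du-\int_0^\infty\zeta\,du=\xi^2\;\mathrm{p.v.}\!\int_0^\infty\frac{du}{u^2-\xi^2}=0.$$

Hence $\beta=0$. □

### A.2 Proof of Lemma 3

*(a)* The target is bounded over the class, so we may restrict attention to bounded estimators. Use the first coordinate to cut $\mathbb R^k$ into $Q$ slabs of equal probability under $h$.

A function which is constant on each slab can be made continuous by interpolation on a set of arbitrarily small probability. The sampling law, the constraints and the target then change arbitrarily little. We may thus admit such step functions whenever they satisfy the constraints strictly.

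For $G=G_0$ or $G_1$, draw the slab values $t_1,\dots,t_Q$ independently from $G$. Keep $n$ fixed and let $Q\to\infty$. By the law of large numbers, $p_g\to p_G:=\int_0^\infty f*G$, the target tends to $\tau(G)$, and the constraints hold strictly with probability tending to one.

Given the slab values, the sample has density

$$p_g^{-n}\prod_ih(\mathbf x_i)\,f(y_i-g(\mathbf x_i)),\qquad y_i>0.$$

Replacing $p_g$ by $p_G$ changes the average of this density by at most $\mathbb E|1-(p_g/p_G)^n|\to0$ in $L^1$. After the replacement, the average equals

$$\prod_ih(\mathbf x_i)\,(f*G)(y_i)/p_G$$

wherever the $\mathbf x_i$ lie in different slabs. Under this last density, that event has probability tending to one.

The averaged sampling law therefore converges in total variation to one in which the regressors have density $h$ and are independent of the responses. The two limits are at distance $D$. Now integrate

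$$|\hat\tau-\tau(G_0)|+|\hat\tau-\tau(G_1)|\ge|\tau(G_1)-\tau(G_0)|$$

against the smaller of their two densities.

*(b)* Let $\mu_\pm=f*(B+\Gamma^\pm)$. Both are at least $f*B$, and $(f*B)(y)\ge c_B(1+y)^{-2m}$ for $y>0$. Thus

$$\int_0^\infty(\sqrt{\mu_+}-\sqrt{\mu_-})^2\le\int_0^\infty\frac{(f*\Gamma)^2}{4\,f*B}\le C_BN_m(\Gamma)^2.$$

The integrals of $\mu_\pm$ over $(0,\infty)$ are bounded below, so normalizing them increases this bound by at most a constant factor. Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over independent observations. This gives (b).

*(c)* Choose $B$ as in (b) with $m=1$, total mass $p'$, and $\int_0^\infty f*B>p$. This is possible by placing most of its mass far to the right. Complete each of the measures $B+(1-p')\Gamma^\pm$ to a probability law with an atom at $-T$, and let $T\to\infty$. The effect of the atom on the target and on the truncated law vanishes.

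Let $p_\pm\geq p$ be the limiting sampled shares. Then $p_-\le p'+\|\Gamma^-\|_1$. By Cauchy–Schwarz, $|p_+-p_-|\le N_1(\Gamma)$. The two values of $\tau_A$ therefore differ by at least

$$\frac{(1-p')|\int A\Gamma|}{p'+\|\Gamma^-\|_1}-\frac{N_1(\Gamma)}{p^2}.$$

Parts (a) and (b) now give (3.1). □
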